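# Sharp limits on stable firing rate shifts caused by periodic forcing in a time-averaged NMDA circuit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A zero-mean oscillation can raise the mean firing rate of an excitatory-inhibitory circuit through its voltage-dependent NMDA currents. We ask how large this shift can be when all synaptic weights are chosen optimally and the mean state must follow the growing oscillation continuously and stably. We use the time-averaged two-population model of Novikov and Gutkin, with linear gains, a fixed operating point and subthreshold voltages. The oscillations are sinusoidal and obey amplitude and phase inequalities that hold in their study. Let $\sigma$ be the standard deviation of the oscillating excitatory rate. With NMDA synapses on excitatory neurons only, the shift is always smaller than $\sigma$, and we find its exact supremum. With NMDA synapses on both populations and a fast subsystem that is not inhibition-stabilized, the supremum is asymptotic to $C\sigma^{2/3}$ as $\sigma\to0$, with an explicit $C$. For unrestricted weights, the answer depends on the unforced mean voltages. The exponent remains $2/3$ if the inhibitory voltage is the lower one. If it is the higher one, the exponent is $1/2$ at sufficiently high baseline rates and $2/5$ at sufficiently low ones. If the two voltages are equal, and only then, the supremum does not vanish with $\sigma$: it covers the whole subthreshold range.

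## I. INTRODUCTION

Oscillations can control a firing rate code only if some non-linearity converts their power into a change of mean activity. Such conversion has been studied in single neurons (Voronenko, Lindner, 2017) and in working memory circuits, where oscillations switch or prolong activity states (Dipoppa, Gutkin, 2013; Schmidt et al., 2018; Novikov et al., 2021). Graded control is more demanding than switching. Recurrent feedback has to amplify a weak rectified signal, and the same feedback threatens stability.

Novikov and Gutkin (2018; see also 2020) examined this conflict in a circuit whose only non-linearity is the NMDA current. For NMDA synapses on the excitatory population alone, they showed by a tangent construction that a saddle-node bifurcation limits the shift. Adding NMDA synapses to the inhibitory population removed that obstacle. A numerical scan over two weights then gave shifts of up to about 20 Hz, near a cusp point. It remained unclear whether this value reflects the chosen scan or a limit of the mechanism itself.

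In control theory, the mean shift is called the gain of entrainment. For weakly contractive bilinear systems it is at most quadratic in a small amplitude (Katz et al., 2024). For feedforward cascades it has an exact decomposition into Jensen gaps (Massas, Margaliot, 2026). These results concern a fixed system, and they do not bound the shift when feedback weights are tuned toward instability.

In the present paper, we maximize the shift over all six synaptic weights. We work with the time-averaged system, under the assumptions of Section II B, and require a continuous branch of stable states. Let $\sigma$ be the standard deviation of the excitatory rate, and let $V_{e0},V_{i0}$ be the unforced voltages. The results are as follows.

| Allowed weights | Largest shift as $\sigma\to0$ |
|---|---|
| NMDA on the excitatory population only | $C\sigma$, and below $\sigma$ at every amplitude |
| NMDA on both, fast subsystem not inhibition-stabilized | $C\sigma^{2/3}$ |
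| Unrestricted, $V_{i0}<V_{e0}$ | $C\sigma^{2/3}$ |
| Unrestricted, $V_{i0}>V_{e0}$, sufficiently high baseline rate | $C\sigma^{1/2}$ |
| Unrestricted, $V_{i0}>V_{e0}$, sufficiently low baseline rate | $C\sigma^{2/5}$ |
| Unrestricted, $V_{i0}=V_{e0}$ | the whole subthreshold range |

Each constant $C$ is determined. For $V_{i0}>V_{e0}$ and a general baseline rate, we prove only that the shift is at least of order $\sigma^{1/2}$ and at most a positive power of $\sigma$.

Fractional powers at degenerate equilibria are classical (Poston, Stewart, 1978), as is amplification by tuning to a bifurcation (Eguíluz et al., 2000). Large gains obtained by cancelling excitation against inhibition are also known (Murphy, Miller, 2009; Lim, Goldman, 2013). Our contribution is to determine which degeneracies the NMDA non-linearity, the signs of the weights and stability jointly permit. We also show that, in the power-law cases, sending weights to extreme values gains nothing beyond these degeneracies.

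We proceed in four steps. (1) We reduce the model to a scalar equation and relate the largest shift to the order of its zeros. (2) We treat NMDA synapses on the excitatory population. (3) We add NMDA synapses to the inhibitory population. (4) We remove all restrictions on the weights. Technical proofs are placed in the Appendices.

## II. THEORY

### A. The circuit model

Each population $a=e,i$ has a firing rate $r_a$, a mean voltage $V_a$ and an NMDA input $I_a$, expressed in voltage units. Following Novikov and Gutkin (2018), we take

$$
\begin{aligned}
\tau_{ra}\dot r_a&=r_{a0}+c_{ra}(u_a-u_{a0})-r_a,\\
\tau_{Va}\dot V_a&=V_{a0}+c_{Va}(u_a-u_{a0})-V_a,\\
\tau_N\dot I_a&=J_a^N g(V_a)\,r_e-I_a,\\
u_a&=J_{ae}r_e-J_{ai}r_i+I_a+h_a+\tilde h_a(t).
\end{aligned}\tag{1}
$$

The gains $c_{ra},c_{Va}$ are positive, and the inputs $\tilde h_a$ are zero-mean sinusoids of frequency $\omega$. The magnesium block is $g(V)=[1+e^{-kV}/3.57]^{-1}$, with $k=0.062\ \mathrm{mV}^{-1}$ (Jahr, Stevens, 1990).

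The weights are non-negative, with $J_{ei},J_e^N>0$. As in the original study, the inputs are readjusted whenever the weights change. The tonic inputs $h_a$ keep the operating point $(r_{a0},V_{a0})$ fixed, and the inputs $\tilde h_a$ produce prescribed oscillations of the two rates.

Put $\kappa_a=c_{Va}/c_{ra}$. We write the fast variables as

$$
k\kappa_e r_e=\rho+z+\lambda x(t),\quad k(V_e-V_{e0})=z+\lambda y_e(t),\quad k(V_i-V_{i0})=w+\lambda y_i(t).\tag{2}
$$

Here $\rho=k\kappa_e r_{e0}>0$ is the baseline rate, and $z,w$ are the shifts of the means. The functions $x,y_e,y_i$ are fixed zero-mean sinusoids with $\langle x^2\rangle=1$, where brackets denote the average over a period. Thus $z$ is the excitatory rate shift and $\lambda$ is the standard deviation of that rate, in the same units.

### B. Modelling assumptions

The following assumptions hold throughout.

1. The fast $(r,V)$ subsystem is stable, and the NMDA equations are averaged over the forcing period. This is the limit of large $\tau_N$. We do not expand the average in powers of the amplitude.
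2. The circuit stays in the *subthreshold range*. At all phases, the rates are positive and the voltages are below $V_*\approx-57.7$ mV, defined by $g(V_*)=1/11$. The first four derivatives of $g$ are positive there.
3. The oscillations satisfy

$$
\langle y_i^2\rangle\le\langle y_e^2\rangle\le1,\qquad 0\le\langle xy_i\rangle<\langle xy_e\rangle.\tag{3}
$$

The transfer factor from $x$ to $y_e$ is $(1+i\omega\tau_{re})/(1+i\omega\tau_{Ve})$, so $\langle y_e^2\rangle\le1$ means $\tau_{Ve}\ge\tau_{re}$. The other inequalities say that the inhibitory voltage follows the excitatory rate more weakly than the excitatory voltage does, and is not anticorrelated with it.

### C. The time-averaged system

Let $p=g(V_{e0})$ and $q=g(V_{i0})$. Define $H(z)=g(V_{e0}+z/k)/p$ and $G(w)=g(V_{i0}+w/k)/q$. The averaged NMDA drives are

$$
\Phi_e=\langle(\rho+z+\lambda x)H(z+\lambda y_e)\rangle,\qquad
\Phi_i=\langle(\rho+z+\lambda x)G(w+\lambda y_i)\rangle .
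$$

The fast equations make the deviations of $I_e$ and $I_i$ proportional to $\beta z+w$ and $w-\gamma z$. The slow equations become

$$
\begin{aligned}
\tau_N\tfrac{d}{dt}(\beta z+w)&=-(\beta z+w)+\alpha(\Phi_e-\rho),\\
\tau_N\tfrac{d}{dt}(w-\gamma z)&=-(w-\gamma z)+\eta(\Phi_i-\rho),
\end{aligned}\tag{4}
$$

where

$$
(\alpha,\beta)=\frac{\kappa_i}{\kappa_e}\,\frac{(pJ_e^N,\ 1/c_{re}-J_{ee})}{J_{ei}},\qquad
(\eta,\gamma)=\frac{\kappa_i}{\kappa_e}\,\frac{(qJ_i^N,\ J_{ie})}{1/c_{ri}+J_{ii}} .
$$

The determinant of the fast rate equations has the sign of $\beta+\gamma$. Hence

$$
\alpha>0,\qquad \eta\ge0,\qquad\gamma\ge0,\qquad\beta+\gamma>0.\tag{5}
$$

Conversely, every choice satisfying (5) is realized by admissible weights. It suffices to take $J_{ei}$ small, which makes $J_{ee}\ge0$ and makes the trace of the fast rate equations negative.

The case $\beta<0$ means $c_{re}J_{ee}>1$. The fast subsystem is then inhibition-stabilized (Tsodyks et al., 1997).

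### D. Stable ramps

A *stable ramp* is a continuous family $(z(\lambda),w(\lambda))$, $0\le\lambda\le\sigma$, of linearly asymptotically stable steady states of (4). It starts at $(0,0)$ and stays in the subthreshold range.

We consider three classes of weights. Class 1 has $\eta=0$, class 2 has $\beta\ge0$, and class 3 is restricted only by (5). The quantity of interest is

$$
S_j(\sigma)=\sup\{z(\sigma):\ \text{stable ramps of circuits in class } j\}.
$$

The Jacobian of (4) is $-\tau_N^{-1}M^{-1}(M-L)$, where

$$
M=\begin{pmatrix}\beta&1\\-\gamma&1\end{pmatrix},\qquad
L=\begin{pmatrix}\alpha\partial_z\Phi_e&0\\ \eta\partial_z\Phi_i&\eta\partial_w\Phi_i\end{pmatrix}.
$$

Stability is therefore equivalent to $\det(M-L)>0$ and $\det M+\det(M-L)>\det L$.

Suppose that $\eta>0$. The first steady-state equation gives $w=\alpha(\Phi_e-\rho)-\beta z$. After this substitution, the second one reads

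$$
F(z,\lambda):=\Phi_i-\rho+(\gamma z-w)/\eta=0 .
$$

Since $\det(M-L)=\eta\,\partial_zF$, the stability conditions are

$$
\partial_zF>0,\qquad (\beta+\gamma)/\eta+\partial_zF>\alpha\,\partial_z\Phi_e\,\partial_w\Phi_i.\tag{6}
$$

### E. Degenerate fixed points of the unforced system

Introduce

$$
f(z)=(\rho+z)H(z),\qquad \varphi(z)=(\rho+z)G(mz),\qquad \psi(z)=(\rho+z)G'(mz),
$$

with $m$ defined in (7). A numerical subscript on $f,\varphi,\psi,G,H$, or on the function $R$ below, denotes a derivative at zero. In particular,

$$
G_1=1-q,\quad G_2=G_1(1-2q),\quad G_3=G_1(1-6q+6q^2),\quad G_4=G_2(1-12q+12q^2),
$$

and the same formulas with $p$ give $H_j$. Also,

$$
f_j=\rho H_j+jH_{j-1},\quad \varphi_j=\rho m^jG_j+jm^{j-1}G_{j-1},\quad \psi_j=\rho m^jG_{j+1}+jm^{j-1}G_j .
$$

For $\eta>0$, we replace $(\beta,\gamma,\eta)$ by

$$
m=\alpha f_1-\beta,\qquad \theta=\alpha(1/\eta-\rho G_1),\qquad l=1+\gamma/\eta-\theta m/\alpha.\tag{7}
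$$

In these variables,

$$
\gamma/\eta=l-1+\theta m/\alpha,\qquad (\beta+\gamma)/\eta=\theta f_1-\varphi_1+l+\alpha\rho G_1f_1.\tag{8}
$$

At $z=\lambda=0$, conditions (6) become

$$
l>0,\qquad \theta f_1+2l>\varphi_1.\tag{9}
$$

We separate the non-linear terms and the terms caused by the oscillation:

$$
\hat f=f-\rho-f_1z,\qquad N(z,w)=(\rho+z)G(w)-\rho-z-\rho G_1w,
$$

$$
\delta_e=\Phi_e-f,\qquad \delta_i=\Phi_i-(\rho+z)G(w).
$$

This gives the exact relations

$$
w=mz+\alpha(\hat f+\delta_e),\qquad F=lz+N(z,w)+\delta_i-\theta(\hat f+\delta_e).\tag{10}
$$

The functions $\delta_a/\lambda^2$ are smooth. At $z=w=\lambda=0$ they equal

$$
D_e=H_1\langle xy_e\rangle+\tfrac12\rho H_2\langle y_e^2\rangle>0,\qquad
D_i=G_1\langle xy_i\rangle+\tfrac12\rho G_2\langle y_i^2\rangle\ge0 .
$$

Put $R(z)=F(z,0)$ and $D=\theta D_e-D_i$. The gradient of $N$ vanishes at the origin. Hence, uniformly for bounded $(m,\alpha,\theta,l)$,

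$$
F=R(z)-\lambda^2\big(D+O(|z|+\lambda)\big),\qquad \partial_zF=R'(z)+O(\lambda^2).\tag{11}
$$

Differentiating (10), we obtain

$$
\begin{aligned}
R_1&=l,\qquad R_2=\varphi_2-\theta f_2,\qquad R_3=\varphi_3+3\alpha f_2\psi_1-\theta f_3,\\
R_4&=\varphi_4+\alpha(4\psi_1f_3+6\psi_2f_2)+3\rho G_2\alpha^2f_2^2-\theta f_4 .
\end{aligned}\tag{12}
$$

Now define the sets

$$
\Omega_3=\{(m,\alpha):\ \varphi_2f_1\ge\varphi_1f_2,\ \ 0\le\alpha\le m\varphi_2/f_2\},\qquad
\Omega_2=\Omega_3\cap\{\alpha f_1\ge m\}.
$$

On these sets we always take $l=0$ and $\theta=\varphi_2/f_2$, so that $R_1=R_2=0$. The *order* of a point is the order of the zero of $R$ at $z=0$. A point is *interior* if $m>0$ and all defining inequalities are strict. On $\Omega_3$,

$$
R_3=K(m)+3\alpha f_2\psi_1,\qquad K(m):=\varphi_3-\varphi_2f_3/f_2.\tag{13}
$$

The next lemma, proved in Appendix A, shows that large shifts occur only near these sets. It assumes no bound on the weights.

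**Lemma 1.** *Let $j\in\{2,3\}$. Consider a sequence of stable ramps of class $j$, or initial pieces of them, with $\eta>0$ and $\sigma\to0$. Suppose that $Z=\max|z|$ tends to zero and that $Z^3/\sigma^2$ stays bounded away from zero. Then, along a subsequence, $(m,\alpha)$ converges to a point of $\Omega_j$, while $l\to0$ and $\theta\to\varphi_2/f_2$.*

The signs that we need are established in Appendix B.

**Lemma 2.** *Take $\theta=\varphi_2/f_2$.*

*(a) For $m>0$, the ratios $\varphi_2/\varphi_1$ and $\varphi_3/\varphi_2$ increase from $0$ to $\infty$. Let $m_1$ and $m_2$ be the points where they equal $f_2/f_1$ and $f_3/f_2$, respectively. Then $m_2-m_1$ has the sign of $q-p$. If $q>p$, then $D>0$ for $m\ge m_1$.*

*(b) If $m>0$ and $\alpha\ge m/f_1$, then $R_3>0$.*

*(c) At every point of $\Omega_3$ with $m\le0$, we have $R_3>0$ and $D\le0$.*

For $m>0$, the first inequality defining $\Omega_3$ thus reads $m\ge m_1$, and $K(m)$ has the sign of $m-m_2$.

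### F. From the order of a fixed point to the largest shift

Set $a_3=24$, $a_4=216$ and $a_5=4320$. Let $n\in\{3,4,5\}$, and let $v$ be a polynomial of degree $n-1$ that is non-negative on $[0,1]$. If $n$ is odd, assume that its leading coefficient is positive. Then

$$
\int_0^1v(t)\,dt\ \ge\ |v^{(n-1)}|/a_n.\tag{14}
$$

This follows from the classical remainder formulas for the midpoint rule, the two-point Radau rules and the two-point Gauss rule. These rules have positive weights, and their remainders are $v''/24$, $\pm v'''/216$ and $v''''/4320$. Equality holds for $(t-\frac12)^2$, for $t(t-\frac23)^2$ and $(1-t)(t-\frac13)^2$, and for $(t^2-t+\frac16)^2$.

**Proposition.** *Let $j\in\{2,3\}$, $n\ge3$ and $\sigma\to0$.*

*(a) If every point of $\Omega_j$ has order at most $n$, then $S_j=O(\sigma^{2/n})$. Suppose also that $n\le5$ and, for odd $n$, that $R_n>0$ at all points of order $n$. Then*

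$$
\limsup S_j^n/\sigma^2\le a_n\sup\ \max(D,0)/|R_n|,
$$

*where the supremum is over the points of order $n$.*

*(b) Let $n\le5$. Suppose that an interior point of $\Omega_j$ has order at least $n$ and $D>0$, with $R_n\ge0$ if $n$ is odd. Suppose that $(R_1,\dots,R_{n-1})$ has rank $n-1$ there as a function of $(l,\theta,\alpha,m)$. Then $\liminf S_j^n/\sigma^2\ge a_nD/|R_n|$, read as $\infty$ if $R_n=0$.*

For $n\le4$ the rank condition is automatic. By (12), the Jacobian of $(R_1,R_2,R_3)$ in $(l,\theta,\alpha)$ is triangular, with diagonal $1,\,-f_2,\,3f_2\psi_1$.

*Proof.* (a) Ramps with $\eta=0$ end below $\sigma$ by Theorem 1, whose proof is independent. We may therefore take $\eta>0$.

Suppose that $\max|z|/\sigma^{2/n}$ is unbounded. Passing to initial pieces, we can arrange that $Z\to0$ and $Z^n/\sigma^2\to\infty$. Lemma 1 gives a limit point, of some order $n'\le n$. By (11), $R=O(\sigma^2)$ on an interval of length $Z$ with endpoint $0$. Equivalence of norms on polynomials, applied to the Taylor polynomial of $R$, gives

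$$
|R_i|Z^i=O(\sigma^2+Z^{n'+1}),\qquad i\le n'.\tag{15}
$$

Taking $i=n'$ yields $Z^{n'}=O(\sigma^2)$, a contradiction.

Now consider ramps with $z(\sigma)/\sigma^{2/n}\to\zeta_1>0$. The same argument shows that the limit point has order exactly $n$. By (15), a subsequence of $R(\sigma^{2/n}\zeta)/\sigma^2$ converges in $C^1$ on bounded sets to a polynomial $\Pi$, with $\Pi(0)=0$ and $\Pi^{(n)}=R_n$. Equations (6) and (11) give $\Pi'\ge0$ on $[0,\zeta_1]$ and $\Pi(\zeta_1)=D$. Applying (14) to $v(t)=\zeta_1\Pi'(\zeta_1t)$ yields $D\ge|R_n|\zeta_1^n/a_n$.

(b) Take $\zeta_1>0$ with $|R_n|\zeta_1^n<a_nD$. Add a positive constant to a suitable multiple of an extremal polynomial of (14). This gives a polynomial $\Pi$ of degree at most $n$ with

$$
\Pi(0)=0,\qquad \Pi^{(n)}=R_n,\qquad \Pi(\zeta_1)=D,\qquad \Pi'>0\ \text{ on }[0,\zeta_1].
$$

By the rank condition, a change of parameters that vanishes with $\sigma$ achieves $R_i=\sigma^{2-2i/n}\Pi^{(i)}(0)$ for $1\le i<n$. Then, uniformly for $0\le s\le1$,

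$$
F(\sigma^{2/n}\zeta,\sigma s)/\sigma^2\to\Pi(\zeta)-s^2D,
$$

together with the derivative in $\zeta$. Hence there is a continuous branch of roots with $\partial_zF>0$, running from $0$ to $(\zeta_1+o(1))\sigma^{2/n}$.

At an interior point, $\theta f_1>\varphi_1>0$ and $0<\alpha<\theta m$. By (7) and (8), conditions (5) and the second condition of (6) hold for small $\sigma$. For $j=2$ we also have $\beta>0$. The branch shrinks to the origin, so it is subthreshold. It is therefore a stable ramp. ∎

## III. REFERENCE PARAMETERS

For illustration, we use the operating point of Novikov and Gutkin (2018): $r_{e0}=24.2$ Hz, $V_{e0}=-75.06$ mV and $V_{i0}=-69.93$ mV. After rounding, it gives the *reference point*

$$
\rho=0.395,\qquad p=0.0329,\qquad q=0.0447.\tag{16}
$$

One unit of $z$ corresponds to about 61 Hz.

Their excitatory rate oscillates with amplitude 10 Hz. Its standard deviation is 7.1 Hz, or $\sigma\approx0.115$. Their oscillations have $\langle y_e^2\rangle\approx0.81$, $\langle y_i^2\rangle\approx0.05$, $\langle xy_e\rangle\approx0.89$ and $\langle xy_i\rangle\approx0.22$. Thus (3) holds, with $D_e\approx1.01$ and $D_i\approx0.22$.

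## IV. ANALYSIS OF CIRCUITS WITHOUT NMDA INPUT TO THE INHIBITORY POPULATION (CLASS 1)

For $\eta=0$, a steady state has $w=\gamma z$. The conditions for a stable steady state reduce to

$$
\Lambda z=\Phi_e-\rho,\qquad \partial_z\Phi_e<\Lambda,\qquad \Lambda=(\beta+\gamma)/\alpha .
$$

A positive stable shift at $\lambda=\sigma$ therefore requires

$$
B(z):=z\,\partial_z\Phi_e(z,\sigma)-\Phi_e(z,\sigma)+\rho<0 .
$$

The equation $B=0$ is the tangent construction of Novikov and Gutkin. We show that its root obeys a bound that contains no model parameter.

**Theorem 1.** *Every stable ramp of class 1 satisfies $z(\sigma)<\sigma$. If the states $(z,0)$ with $0\le z,\lambda\le\sigma$ are subthreshold, then $S_1(\sigma)$ is the unique root of $B$ in $(0,\sigma)$. As $\sigma\to0$,*

$$
S_1(\sigma)\sim(2D_e/f_2)^{1/2}\,\sigma .
$$

*Proof.* The component of $x$ in quadrature with $y_e$ averages to zero against any function of $y_e$. We may thus replace $x$ by $cy_e$, where $c=\langle xy_e\rangle/\langle y_e^2\rangle>0$. Then

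$$
\Phi_e=(\rho+z)\langle H(z+\lambda y_e)\rangle+c\lambda\langle y_eH(z+\lambda y_e)\rangle .
$$

Since $H',H'',H'''>0$, this function is strictly convex in $z\ge0$, and both $\Phi_e$ and $\partial_z\Phi_e$ increase with $\lambda$. In particular, $B(0)<0$ and $B$ increases. To prove the first statement, it suffices to show that $B(\sigma)>0$ whenever the excitatory voltage at $z=\lambda=\sigma$ stays below $V_*$.

Let $Y$ be a sinusoid of amplitude $A$, and let $h'$ be convex. Then

$$
\langle Yh(Y)\rangle=\langle(A^2-Y^2)h'(Y)\rangle\le\langle Y^2\rangle\langle h'(Y)\rangle.\tag{17}
$$

The equality is integration by parts. For the inequality, replace $h'$ by its even part, which increases with $|Y|$. Then apply Chebyshev's covariance inequality and use $\langle A^2-Y^2\rangle=\langle Y^2\rangle$.

Take $Y=\sigma y_e$ and $U(z)=\langle H(z+Y)\rangle$. By (3) and the Cauchy–Schwarz inequality, both $\langle Y^2\rangle$ and $c\langle Y^2\rangle$ are at most $\sigma^2$. We have

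$$
B(\sigma)=\rho\big[1-U(\sigma)+\sigma U'(\sigma)\big]+\big[\sigma^2U'(\sigma)-c\langle YH(\sigma+Y)\rangle\big]+c\sigma\langle YH'(\sigma+Y)\rangle .
$$

The last term is non-negative. So is the second bracket, by (17). For the first bracket, (17) and the convexity of $H''$ give

$$
U(0)-1=\int_0^1\langle YH'(sY)\rangle\,ds\le\sigma^2\int_0^1s\langle H''(sY)\rangle\,ds\le\tfrac12\sigma^2U''(0).
$$

Since $U''$ strictly increases,

$$
\sigma U'(\sigma)-U(\sigma)+U(0)=\int_0^\sigma zU''(z)\,dz>\tfrac12\sigma^2U''(0).
$$

The first bracket is therefore positive, and $B(\sigma)>0$.

Conversely, let $0<Z<\sigma$ and $B(Z)<0$. Choose $\gamma=0$ and $\Lambda=(\Phi_e(Z,\sigma)-\rho)/Z$. Then $\partial_z\Phi_e<\Lambda$ on $[0,Z]\times[0,\sigma]$. For each $\lambda$, the function $\Lambda z-\Phi_e+\rho$ is non-positive at $0$ and non-negative at $Z$. Its unique root forms a stable ramp ending at $Z$.

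Finally, $B=\frac12f_2z^2-D_e\sigma^2+O(\sigma^3)$ on $[0,\sigma]$, which gives the asymptotic formula. ∎

For the reference oscillation, no circuit of class 1 can raise the excitatory rate by 7.1 Hz.

## V. ANALYSIS OF CIRCUITS WITHOUT FAST INHIBITORY STABILIZATION (CLASS 2)

### A. The largest shift

NMDA input to the inhibitory population can cancel the quadratic term of $R$. By Lemma 2(b,c), it cannot also cancel the cubic term on $\Omega_2$. Every point of this set has order three, with $R_3>0$.

**Theorem 2.** *As $\sigma\to0$,*

$$
S_2(\sigma)\sim\left[24\max_{m\ge m_1}\frac{D_e\varphi_2/f_2-D_i}{K(m)+3m\psi_1f_2/f_1}\right]^{1/3}\sigma^{2/3}.\tag{18}
$$

*The maximum is finite and positive.*

*Proof.* Apply the Proposition with $n=3$. Points with $m\le0$ do not contribute, because $D\le0$ there.

For $m\ge m_1$ we have $\theta f_1\ge\varphi_1>1$. The allowed interval $m/f_1\le\alpha\le m\theta$ therefore has positive length, and every such point is a limit of interior points. By (13), $R_3$ is smallest at $\alpha=m/f_1$. This gives the ratio in (18).

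For large $m$, its numerator is positive and quadratic, and its denominator is cubic. The maximum is therefore positive and attained. ∎

### B. Comparison with the numerical scan

At the reference parameters, the ratio in (18) is largest at $m_1\approx1.015$, where it is about $0.120$. For an amplitude of 10 Hz, the leading term is about 21 Hz. The scan of Novikov and Gutkin, which lies in class 2, reached about 20 Hz.

We have not bounded the correction to (18) at this amplitude. The agreement suggests, without proving it, that their value is close to the limit of the whole class.

## VI. ANALYSIS OF CIRCUITS WITH UNRESTRICTED WEIGHTS (CLASS 3)

### A. Dependence on the unforced voltages

When $\beta$ may be negative, $\alpha$ can approach zero. By (13), the cubic term can then vanish if $K(m)\le0$ for some $m\ge m_1$. Lemma 2(a) shows that this is decided by the sign of $V_{i0}-V_{e0}$.

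For $V_{i0}>V_{e0}$, the points of $\Omega_3$ of order at least four form the arc

$$
\Gamma=\Big\{(m,\alpha):\ m_1\le m\le m_2,\quad \alpha=-\frac{K(m)}{3f_2\psi_1}\Big\}.
$$

By Lemma 2(b), $\alpha<m/f_1<m\theta$ on $\Gamma$. All its points except the endpoints are therefore interior. By Lemma 2(a), $D>0$ on $\Gamma$.

**Theorem 3.** *Let $\sigma\to0$.*

*(a) If $V_{i0}<V_{e0}$, then $S_3\sim\big[24\max_{m\ge m_1}D/K\big]^{1/3}\sigma^{2/3}$.*

*(b) If $V_{i0}>V_{e0}$, then $c\sigma^{1/2}\le S_3\le C\sigma^{2/n}$ for some $c,C>0$ and some integer $n\ge4$. For fixed voltages and sufficiently large $\rho$, and also at the reference point (16),*

$$
S_3\sim\Big[216\max_\Gamma D/|R_4|\Big]^{1/4}\sigma^{1/2}.
$$

*For fixed voltages and sufficiently small $\rho$, the function $R_4$ has exactly one zero on $\Gamma$. With $D$ and $R_5$ evaluated there,*

$$
S_3\sim\big[4320\,D/R_5\big]^{1/5}\sigma^{2/5}.
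$$

*(c) If $V_{i0}=V_{e0}$, then $S_3\to k(V_*-V_{e0})$, the upper end of the subthreshold range.*

### B. Unequal voltages

*Proof of (a).* Here $m_2<m_1$, so $K>0$ for $m\ge m_1$. Together with Lemma 2(c), this gives $R_3>0$ on $\Omega_3$. The proof of Theorem 2 applies, with the smallest $R_3$ now at $\alpha=0$. ∎

*Proof of (b).* The lower bound is part (b) of the Proposition with $n=4$.

For the upper bound, we show that $R$ is not identically zero at any point of $\Gamma$. Suppose that it is, and put $w(z)=mz+\alpha\hat f(z)$ and $\theta'=\theta+\alpha\rho G_1$. By (10), the function $(\rho+z)[G(w(z))-\theta'H(z)]$ is affine. It vanishes at $z=-\rho$, so

$$
G(w(z))=\theta'H(z)+\text{const}\qquad\text{for all real }z.
$$

If $\alpha>0$, this makes $e^{w(z)}$ a rational function of $e^z$. But $w$ has poles at the complex poles of $H$, so $e^w$ has essential singularities there. This is a contradiction.

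If $\alpha=0$, letting $z\to-\infty$ shows that the constant is zero. Setting $z=0$ gives $\theta'=1$. Letting $z\to+\infty$ then gives $1/q=1/p$, again a contradiction.

The order is thus finite on $\Gamma$. It is upper semicontinuous and $\Gamma$ is compact, so it is bounded by some $n$. Part (a) of the Proposition gives the upper bound.

Appendix C shows that $R_4<0$ on $\Gamma$ for large $\rho$ and at (16). The Proposition with $n=4$ then gives the first formula. For small $\rho$, Appendix C shows that $R_4$ has exactly one zero along $\Gamma$, that this zero is simple and interior, and that $R_5>0$ there. Simplicity supplies the fourth rank condition. The Proposition with $n=5$ gives the second formula. ∎

### C. Equal voltages

When $G=H$, the two NMDA currents can cancel as functions of the mean state. Their oscillation-induced parts do not cancel, because the two voltages oscillate differently.

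*Proof of (c).* The upper bound is part of the definition of a ramp. Fix $0<Z<k(V_*-V_{e0})$, and take

$$
\alpha=\eta=\varepsilon,\qquad \beta=-(1+\sigma^2\mu_1),\qquad \gamma=1+\sigma^2(\mu_1+\varepsilon\mu_2),
$$

with $\varepsilon,\mu_1,\mu_2>0$. Conditions (5) hold, and

$$
w=(1+\sigma^2\mu_1)z+\varepsilon(\Phi_e-\rho),\qquad F=\Phi_i-\Phi_e+\sigma^2\mu_2z .
$$

Let $\varepsilon\to0$ and then $\sigma\to0$. Near $[0,Z]$, uniformly for $0\le s\le1$ and together with the derivative in $z$,

$$
F(z,\sigma s)/\sigma^2\to\mu_2z+\mu_1z(\rho+z)H'(z)-s^2d(z).
$$

Here $d=d_1H'+d_2(\rho+z)H''$, where by (3)

$$
d_1=\langle xy_e\rangle-\langle xy_i\rangle>0,\qquad d_2=\tfrac12\big(\langle y_e^2\rangle-\langle y_i^2\rangle\big)\ge0 .
$$

Consider

$$
T(z)=\frac{z(\rho+z)H'}{d}=\frac{z}{d_1/(\rho+z)+d_2H''/H'} .
$$

Since $H''/H'=1-2g(V_{e0}+z/k)$, the last denominator is positive and decreasing. Thus $T'>0$ on $[0,Z]$.

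Set $\mu_1=1/T(Z)$. Choose $\mu_2$ small, then $\sigma$ small, then $\varepsilon$ small. The function $F/(\sigma^2d)$ is then $C^1$-close to $T(z)/T(Z)-s^2$. Its root moves continuously from $0$ to a point near $Z$, with $\partial_zF>0$. The branch is subthreshold, because $w$ is close to $z$.

In the second condition of (6), the left side exceeds $\sigma^2\mu_2$ and the right side is $O(\varepsilon)$. The branch is therefore a stable ramp. ∎

## VII. CONCLUSION

We have bounded the rate shift that the time-averaged NMDA circuit can sustain along a stable subthreshold ramp, for oscillations satisfying (3). Without NMDA input to the inhibitory population, the shift is smaller than the standard deviation of the rate oscillation that causes it. Adding that input changes the exponent from $1$ to $2/3$. Any further improvement of the exponent requires both an inhibition-stabilized fast subsystem and inhibitory neurons that are at least as depolarized as the excitatory ones. Equal voltages are the only case in which arbitrarily weak oscillations can produce a shift of fixed size.

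These are limits of optimally tuned circuits. For fixed stable weights the shift is $O(\sigma^2)$, and our near-optimal weights depend on $\sigma$. We also take the limit of slow NMDA dynamics before optimizing, so the results do not specify how large $\tau_N$ must be for a given circuit. Curved gain functions and saturating NMDA currents would change the coefficients (12), and possibly the exponents. Within the present model, the exact exponent for $V_{i0}>V_{e0}$ at intermediate baseline rates remains open, except at the reference point.

## APPENDIX A: PROOF OF LEMMA 1

We pass to subsequences freely. We may assume that $\zeta=z/Z$ takes all values in a fixed interval, either $[0,1]$ or $[-1,0]$. For each such $\zeta$, choose one point of the ramp. All quantities then become functions of $\zeta$, and all estimates below are uniform on that interval.

We use one elementary fact:

(∗) If finitely many functions converge uniformly to linearly independent limits, then the coefficients of any linear combination of them are eventually bounded by a constant times its supremum norm.

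We have $\delta_e,\delta_i=O(\sigma^2)=o(Z^2)$. Put $E=\hat f+\delta_e$, so that $E/Z^2\to f_2\zeta^2/2$. The steady-state equations are

$$
w=mz+\alpha E,\qquad N(z,w)+\delta_i=\theta E-lz.\tag{A1}
$$

By (∗), any uniform limit of multiples of $N+\delta_i$ is a combination of $\zeta$ and $\zeta^2$.

### 1. The inhibitory shift is nearly linear

Put $\mu=1+|m|$. We claim that

$$
\mu Z\to0,\qquad \alpha Z=o(\mu).\tag{A2}
$$

Let $W=|m|Z+\alpha Z^2$. In the subthreshold range $w$ is bounded, so $W$ is bounded by (∗).

First suppose that $W/Z\to\infty$. Let $W\to W_0$ and $w/W\to\pi(\zeta)$, a non-zero combination of $\zeta$ and $\zeta^2$.

If $W_0>0$, then $N+\delta_i\to\rho[G(W_0\pi)-1-G_1W_0\pi]$. Thus $G(W_0\pi(\zeta))$ is a polynomial on an interval, and by analyticity on the whole real line. This is impossible, since it is bounded and non-constant.

Hence $W_0=0$, and $(N+\delta_i)/W^2\to\rho G_2\pi^2/2$. This forces $\pi$ to be linear, so $\alpha Z^2=o(W)$. Both parts of (A2) follow.

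Now suppose that $W/Z$ is bounded. Then $m$ and $\alpha Z$ are bounded, and $w/Z$ tends to a polynomial $\pi$ of degree at most two. We obtain

$$
(N+\delta_i)/Z^2\to\rho G_2\pi^2/2+G_1\zeta\pi .
$$

This limit has degree four unless $\alpha Z\to0$. Again (A2) follows.

### 2. The parameters are bounded

Expand $N(z,mz+\alpha E)$ in its second argument. The function $N(z,mz)$ is $\varphi$ minus its linear Taylor polynomial, and $\partial_wN(z,mz)=\psi_1z+O(\mu^2Z^2)$. The second-order remainder is $O(\alpha^2Z^4)$. By (A2),

$$
N=\tfrac12\varphi_2z^2+\tfrac16(\varphi_3+3\alpha f_2\psi_1)z^3+o\big((\mu^3+\alpha\mu)Z^3\big).\tag{A3}
$$

In particular, $N+\delta_i=(\varphi_2/f_2)E+o(\mu^2Z^2)$. From (A1) and (∗),

$$
l=o(\mu^2Z),\qquad \theta=\varphi_2/f_2+o(\mu^2).\tag{A4}
$$

Inserting (A3) into (A1), and using $\theta=O(\mu^2)$, gives

$$
R_1z+\tfrac12R_2z^2+\tfrac16R_3z^3=O(\mu^2\sigma^2)+o\big((\mu^3+\alpha\mu)Z^3\big).
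$$

Suppose that $|m|\to\infty$. Then $\varphi_3\sim\rho G_3m^3$ and $\psi_1\sim\rho G_2m$ have the same sign. Hence $|R_3|$ is at least a positive constant times $\mu^3+\alpha\mu$. By (∗), $\mu Z^3=O(\sigma^2)$, contrary to the hypothesis.

Thus $m$ is bounded, and (A4) gives $l\to0$ and $\theta-\varphi_2/f_2\to0$. By (8), the condition $\gamma\ge0$ reads $\alpha(1-l)\le\theta m$. So $\alpha$ is bounded, and its limit lies in $[0,m\varphi_2/f_2]$. Condition (9) gives $\varphi_2f_1\ge\varphi_1f_2$ in the limit. Finally, $\beta\ge0$ is the inequality $\alpha f_1\ge m$. ∎

## APPENDIX B: PROOF OF LEMMA 2

Put $\xi=q/(1-q)<1/10$, and let

$$
b=G_2/G_1^2=1-\xi,\qquad \tilde b=G_3/G_1^3=1-4\xi+\xi^2 .
$$

Then $0<\tilde b\le b^2$. With $\nu=mG_1$ and $t=\rho\nu$,

$$
\varphi_1=1+t,\qquad\varphi_2=\nu(2+tb),\qquad\varphi_3=\nu^2(3b+t\tilde b).\tag{B1}
$$

The numbers $f_j$ are the special case $q=p$, $m=1$.

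**(a)** For $\nu>0$,

$$
\frac{\partial\log(\varphi_2/\varphi_1)}{\partial\log\nu}=\frac1{1+t}+\frac{tb}{2+tb}>0,\qquad
\frac{\partial\log(\varphi_3/\varphi_2)}{\partial\log\nu}=1+\frac{t\tilde b}{3b+t\tilde b}-\frac{tb}{2+tb}\in(0,1].
$$

By (B1), both ratios range from $0$ to $\infty$.

Now vary $\xi$, and adjust $\nu$ so that $\varphi_2/\varphi_1=f_2/f_1$. Along this curve,

$$
0<\frac{d\log\nu}{d\xi}=\frac{t(1+t)}{2+2tb+t^2b}<\frac1b .
$$

At fixed $\nu$,

$$
\frac{\partial\log(\varphi_3/\varphi_2)}{\partial\xi}
=\frac{t}{2+tb}-\frac{3+t(4-2\xi)}{3b+t\tilde b}
\le\frac{t}{2+tb}-\frac{3+4tb}{b(3+tb)}<-\frac1b .
$$

Consequently, $\varphi_3/\varphi_2$ strictly decreases along the curve. It equals $f_3/f_2$ at $q=p$. Thus $m_2-m_1$ has the sign of $q-p$.

If $q>p$ and $m\ge m_1$, then $\nu>H_1$, so $\theta\ge\varphi_1/f_1>1$. Also $G_1<H_1$ and $G_2<H_2$, so (3) gives $D_i<D_e$. Hence $D>0$.

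**(b)** Comparing coefficients of $t$ gives $(1+t)(3b+t\tilde b)\le(2+tb)^2$. In particular, $f_3/f_2\le f_2/f_1$. For $m>0$ we also have $3m\psi_1>\varphi_2$. Therefore

$$
3\alpha f_2\psi_1>\varphi_2f_2/f_1\ge\theta f_3,
$$

and $R_3>\varphi_3>0$.

**(c)** The value $m=0$ violates the first inequality defining $\Omega_3$. For $m<0$, the second inequality gives $\varphi_2\le0$. Thus $\theta\le0$, $D\le0$ and $\rho G_2m\ge-2G_1$. Using $G_1G_3\le G_2^2$, we find

$$
\varphi_3=m^2(3G_2+\rho G_3m)\ge m^2G_2,
$$

$$
m\varphi_2\psi_1=m^2(2G_1+\rho G_2m)(G_1+\rho G_2m)\ge-m^2G_1^2/4 .
$$

Since $0\le\alpha f_2\le m\varphi_2$, it follows that $R_3\ge m^2G_1^2(b-\frac34)>0$. ∎

## APPENDIX C: HIGHER DERIVATIVES ON THE ARC Γ

Put $P=1-2p$ and $Q=1-2q$, so that $9/11<Q<P<1$. On $\Gamma$, let $u=\alpha f_2/m$.

### 1. Low baseline rates

The endpoints of $\Gamma$, and the functions $R_j$ along it, depend smoothly on $\rho$ down to $\rho=0$. It suffices to establish the claims at $\rho=0$. There,

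$$
m_1=\frac{1+P}{1+Q}>1,\qquad m_2=\frac PQ,\qquad u=P-mQ .
$$

Substitution into (12) gives

$$
R_4=2mG_1\big[3mQ(P-mQ)+1-m^2\big].
$$

The bracket is quadratic in $m$. At $m_1$ it equals $(m_1-1)(3m_1Q-m_1-1)>0$. At $m_2$ it equals $1-m_2^2<0$. It therefore has exactly one zero between them, and that zero is simple.

To compute $R_5$, write $R=z[Y(z)-1-\theta(H(z)-1)]$, where $Y=G\circ w$ and $w=mz+\alpha z(H-1)$. At the zero of $R_4$, the first three derivatives of $Y$ and $\theta H$ agree at $0$. In terms of the Schwarzian derivative $\mathcal Sh=h'''/h'-\frac32(h''/h')^2$,

$$
\frac{R_5}{5mG_1}=(\mathcal SY-\mathcal SH)'(0).
$$

Both $G$ and $H$ are Möbius functions of an exponential, so $\mathcal SG=\mathcal SH=-\frac12$. The chain rule gives $\mathcal SY-\mathcal SH=\mathcal Sw+(1-w'^2)/2$. At zero,

$$
w'=m,\qquad w''=mu,\qquad w'''=\tfrac32mPu,\qquad w''''=m(3P^2-1)u .
$$

Hence

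$$
\frac{R_5}{5mG_1}=u\,[3P^2-1-6Pu+3u^2-m^2]=u\,[(3Q^2-1)m^2-1].
$$

This is positive, because $u>0$, $m>1$ and $3Q^2-1>122/121$.

### 2. High baseline rates

Let

$$
g_3=\frac{G_3}{G_2}=\frac{3Q^2-1}{2Q},\qquad g_4=\frac{G_4}{G_2}=3Q^2-2,
$$

and define $h_3,h_4$ in the same way from $P$. Then $0<g_4\le g_3^2$ and $h_3\le P$.

As $\rho\to\infty$, we have $m_1\to P/Q$ and $m_2\to h_3/g_3$. The equation $R_3=0$ becomes $mg_3=h_3-3u$. Uniformly along the arc,

$$
R_4/\varphi_2\to m^2g_4-h_4+10uh_3-15u^2 .
$$

Along the limiting arc, the derivative of this expression in $u$ is $(10-6g_4/g_3^2)(h_3-3u)>0$. Its maximum is therefore at $m=P/Q$. There,

$$
3u=\frac{P^2-Q^2}{2PQ^2}>0,\qquad m^2g_4-h_4=-12Pu .
$$

The maximum equals $u(10h_3-12P-15u)<0$. Thus $R_4<0$ on $\Gamma$ for sufficiently large $\rho$.

### 3. The reference point

At (16), with coefficient errors below $10^{-6}$, we have $f_3/f_2=1.317932$ and

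$$
\begin{aligned}
\varphi_2-\varphi_1f_2/f_1&=0.343609m^2+1.285045m-1.657787,\\
K/m&=0.280664m^2+2.156835m-2.518041,\\
(\varphi_4-\theta f_4)/m&=0.167536m^3+2.842165m^2-0.502502m-2.794107,\\
\psi_1&=0.9553+0.343609m,\\
\psi_2&=1.739792m+0.280664m^2 .
\end{aligned}
$$

The first two lines give $1.0147<m_1<m_2<1.03$. On $\Gamma$, formula (12) can be written as

$$
R_4=\varphi_4-\theta f_4-K\left[\frac{4f_3}{3f_2}+\frac{2\psi_2}{\psi_1}+\frac{\rho G_2\,\alpha f_2}{\psi_1}\right].
$$

Here $K\le0$ and $\alpha f_2=-K/(3\psi_1)<0.011$. The three terms in the bracket are below $1.758$, $3.193$ and $0.003$, so their sum is below $4.96$. Up to a rounding error below $10^{-4}$,

$$
R_4/m\le0.16754m^3+1.45007m^2-11.20041m+9.69537 .
$$

The right side decreases on $[1.0147,1.03]$ and is below $-0.0015$ at the left endpoint. Thus $R_4<0$ on $\Gamma$.

## REFERENCES

Dipoppa M., Gutkin B. S. (2013). Flexible frequency control of cortical oscillations enables computations required for working memory. *PNAS* 110, 12828.

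Eguíluz V. M., Ospeck M., Choe Y., Hudspeth A. J., Magnasco M. O. (2000). Essential nonlinearities in hearing. *Phys. Rev. Lett.* 84, 5232.

Jahr C. E., Stevens C. F. (1990). Voltage dependence of NMDA-activated macroscopic conductances predicted by single-channel kinetics. *J. Neurosci.* 10, 3178.

Katz R., Kriecherbauer T., Grüne L., Margaliot M. (2024). On the gain of entrainment in a class of weakly contractive bilinear control systems. *SIAM J. Control Optim.* 62, 2723.

Lim S., Goldman M. S. (2013). Balanced cortical microcircuitry for maintaining information in working memory. *Nat. Neurosci.* 16, 1306.

Massas R., Margaliot M. (2026). Gain of entrainment in nonlinear cascades. arXiv:2608.15214.

Murphy B. K., Miller K. D. (2009). Balanced amplification: a new mechanism of selective amplification of neural activity patterns. *Neuron* 61, 635.

Novikov N., Gutkin B. (2018). Role of NMDA conductance in average firing rate shifts caused by external periodic forcing. arXiv:1812.03609.

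Novikov N., Gutkin B. (2020). Role of synaptic nonlinearity in persistent firing rate shifts caused by external periodic forcing. *Phys. Rev. E* 101, 052408.

Novikov N., Zakharov D., Moiseeva V., Gutkin B. (2021). Activity stabilization in a population model of working memory by sinusoidal and noisy inputs. arXiv:2104.09218.

Poston T., Stewart I. (1978). *Catastrophe Theory and Its Applications.* Pitman.

Schmidt H., Avitabile D., Montbrió E., Roxin A. (2018). Network mechanisms underlying the role of oscillations in cognitive tasks. *PLoS Comput. Biol.* 14, e1006430.

Tsodyks M. V., Skaggs W. E., Sejnowski T. J., McNaughton B. L. (1997). Paradoxical effects of external modulation of inhibitory interneurons. *J. Neurosci.* 17, 4382.

Voronenko S. O., Lindner B. (2017). Weakly nonlinear response of noisy neurons. *New J. Phys.* 19, 033038.
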